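# Characterization and reconstruction of multi-unit assignment valuations in any number of variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Otsuka and Shioura characterized bivariate multi-unit assignment valuations and computed their bipartite graphs in $O(\Phi^2)$ time, where $\Phi$ is the total supply. We treat any number $n$ of variables. Our main result is that an assignment valuation with $m$ distinct real weight vectors can be reconstructed from $O(nm\log m+m\log\Phi)$ adaptive value queries, while a deterministic algorithm needs $nm$ queries in the worst case. The proof also shows that a function is an assignment valuation if and only if it agrees with one on every set of at most $48n\Phi$ points. For fixed $n\ge2$, we decide in $O(m^n+m\log\Phi)$ time whether an M$^\natural$-concave function is an assignment valuation with at most $m$ weight vectors. No deterministic algorithm avoids the term $m^n$.

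**Keywords** Assignment valuation · Value oracle · Discrete concave function · Query complexity

**Mathematics Subject Classification** Primary 90C27 · Secondary 68Q25

## 1 Introduction

A multi-unit assignment valuation evaluates a bundle of goods by distributing it optimally among a set of agents. Let $N=\{1,\dots,n\}$ be the set of goods. Take a complete bipartite graph on $V\cup N$ with weights $w:V\times N\to\mathbb R$ and supplies $\varphi:V\to\mathbb Z_{++}$, and put

$$\Phi=\sum_{i\in V}\varphi(i),\qquad T_\Phi=\Big\{x\in\mathbb Z_+^n \;\Big|\; \sum_{j\in N}x(j)\le\Phi\Big\}.$$

The associated *assignment valuation* $f:T_\Phi\to\mathbb R$ is

$$f(x)=\max\Big\{\sum_{i,j}w(i,j)y(i,j)\;\Big|\; y\in\mathbb Z_+^{V\times N},\ \sum_i y(i,j)=x(j)\ (j\in N),\ \sum_j y(i,j)\le\varphi(i)\ (i\in V)\Big\}.$$

We call the distinct vectors $w(i,\cdot)\in\mathbb R^n$ the *bids* of $f$, because they are what a participant in a product-mix auction [10] submits. Vertices with the same bid can be merged. After this, the graph is determined by $f$ (see Sect. 3.1).

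Otsuka and Shioura [15] asked how to decide whether a given function is an assignment valuation and how to find its graph. They answered both questions for $n=2$, by a characterization in terms of maximizer sets and an $O(\Phi^2)$-time algorithm. We answer them for every $n$, and show that the graph can be found from very few values of $f$.

Throughout, $\Phi$ is known and $f$ is given by a value oracle, which returns $f(x)$ for a query $x\in T_\Phi$. Oracle calls, comparisons and exact arithmetic operations have unit cost. Logarithms inside $O(\cdot)$ are taken to be at least one.

**Theorem 1.1** *Let $f:T_\Phi\to\mathbb R$ be an assignment valuation with $m$ bids, and let $L\le m$ be the largest number of distinct weights at a single good.*

1. *A deterministic algorithm, which is not given $m$ or $L$, finds the bids and their supplies with*
$$O(nm\log L+m\log\Phi)$$
*value queries. It runs in $O(n^2m^2\log L+nm\log\Phi)$ time, and in $O(m\log^2m+m\log\Phi)$ time if $n=2$.*
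2. *There is a set $X\subseteq T_\Phi$ with $|X|\le36nm$ such that no other assignment valuation on $T_\Phi$ agrees with $f$ on $X$.*
3. *For all $n$ and $m\le\Phi$, there is an $f$ with $m$ bids for which every such set $X$ has at least $nm$ points. Hence every deterministic reconstruction algorithm needs $nm$ queries in the worst case.*

No genericity or integrality of the weights is assumed. Part 2 is optimal up to a constant factor. Part 1 is optimal up to logarithmic factors, and we do not know whether these can be removed.

To state the characterization, put $N_0=N\cup\{0\}$. For $x\in T_\Phi$, let $x(0)=\Phi-\sum_{j\in N}x(j)$, and write $x(S)=\sum_{j\in S}x(j)$ for $S\subseteq N_0$. The *maximizer set* at $p\in\mathbb R^n$ is $D_f(p)=\arg\max\{f(x)-p^\top x\mid x\in T_\Phi\}$. For nonempty $D\subseteq T_\Phi$, define

$$\rho_D(S)=\max_{x\in D}x(S),\qquad \tau(D)=\sum_{S\subseteq N_0}(-1)^{|S|+1}\rho_D(S).$$

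For a hexagon in $\mathbb Z^2$, the number $\tau(D)$ is the difference of the two horizontal edge lengths, whose sign defines the types in [15].

**Theorem 1.2** *For $f:T_\Phi\to\mathbb R$ with $f(0)=0$, the following are equivalent.*

(a) *$f$ is an assignment valuation.*

(b) *Every maximizer set of $f$ is M$^\natural$-convex, and every $n$-dimensional one satisfies $\tau(D)\ge0$.*

(c) *On every set of at most $48n\Phi$ points of $T_\Phi$, the function $f$ agrees with some assignment valuation on $T_\Phi$.*

Condition (c) involves no concavity assumption. It gives obstructions of size $O(n\Phi)$, whereas $T_\Phi$ has $\binom{\Phi+n}{n}$ points and $\tau$ has $2^{n+1}$ terms.

Our last result concerns checking, which turns out to be harder than reconstruction.

**Theorem 1.3** *Fix $n\ge2$.*

1. *Given an M$^\natural$-concave function $f:T_\Phi\to\mathbb R$ and a positive integer $m$, one can decide in $O(m^n+m\log\Phi)$ time whether $f$ is an assignment valuation with at most $m$ bids, and find the graph if it is.*
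2. *Every deterministic algorithm for this task makes $\Omega(m^n)$ queries in the worst case.*
3. *Given an arbitrary $f:T_\Phi\to\mathbb R$, one can decide whether it is an assignment valuation, and find the graph if it is, in $O(\Phi^n)$ time.*

The case $n=2$ of Theorem 1.2 (a)⇔(b) and of Theorem 1.3(3) gives the two main results of [15].

We close the introduction with the relation to other work. The closest result to Theorem 1.1 is due to Goldberg, Lock and Marmolejo-Cossío [9]. For integer weights between $0$ and $W$, they find the bids with $O(nm\log W)$ *demand* queries, each of which they simulate by $O(n^3\log(\Phi/n))$ value queries. Since $L\le W+1$, Theorem 1.1 replaces their cost of $n^4\log W\log(\Phi/n)$ value queries per bid by $n\log L+\log\Phi$. Kubo [11] studies the values of $f$ under the name of basic symmetric tropical polynomials. He reconstructs arbitrary real bids, with an algorithm that reads all $\binom{\Phi+n}{n}$ values.

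From [9] we take the ideas of subtracting known bids and of searching lexicographically with orthant counts. Our lower bound for checking adapts their island gadget. Two ingredients of our algorithm are new: an orthant test that costs only two value queries, and an amortized search that handles ties among the weights. The search uses the ordering of the positional Burrows–Wheeler transform [4], and its analysis resembles the proof that suffix trees have linear size.

We claim little novelty for (a)⇔(b). Lin and Tran [12] characterize products of tropical linear forms by Minkowski decompositions of all cells, and Fink and Olarte [7] prove a related local criterion for transversal valuated matroids. Our version, with one inequality per cell, can be derived from the signed bid representation of Baldwin, Klemperer and Lock [2, 3]. The number $\tau$ is a Minkowski coefficient of the kind computed in [1]. We include a short direct proof.

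## 2 Preliminaries

Let $\chi_j$ be the $j$th unit vector, let $\chi_0=0$, and let $\chi_S=\sum_{j\in S}\chi_j$. Every price vector $p$ and every bid $b$ has an extra coordinate $p(0)=b(0)=0$. We write

$$F_f(p)=\max\{f(x)-p^\top x\mid x\in T_\Phi\}.$$

### 2.1 Assignment valuations and their bids

We describe a graph by the function $\mu:\mathbb R^n\to\mathbb Z_+$, where $\mu(b)$ is the total supply of the vertices with bid $b$. We regard $b$ as consisting of $\mu(b)$ *units*. A good $j\in N_0$ is *best* for $b$ at $p$ if it maximizes $b(j)-p(j)$ over $N_0$. Receiving good $0$ means receiving nothing.

The maximization of $f(x)-p^\top x$ separates over the units, which gives the following.

**Proposition 2.1** *If $f$ is the assignment valuation of $\mu$, then*

$$F_f(p)=\sum_b\mu(b)\max_{j\in N_0}\,(b(j)-p(j)),$$

*and $D_f(p)$ consists of the bundles obtained by giving every unit one of its best goods.*

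We also use that $f(h\chi_k)$ is the sum of the $h$ largest $k$th coordinates of the units.

### 2.2 M$^\natural$-concave functions and M$^\natural$-convex sets

A function $f:T_\Phi\to\mathbb R$ is *M$^\natural$-concave* if, for all $x,y\in T_\Phi$ and $l\in N_0$ with $x(l)>y(l)$, there is $j\in N_0$ with $x(j)<y(j)$ and

$$f(x)+f(y)\le f(x-\chi_l+\chi_j)+f(y+\chi_l-\chi_j).$$

A nonempty set $D\subseteq T_\Phi$ is *M$^\natural$-convex* if, for all $x,y\in D$ and all such $l$, there is such a $j$ for which both new points lie in $D$. Assignment valuations are M$^\natural$-concave. For this and the following facts, see [14, Chaps. 4 and 6]; for (vi), see also [8, Theorem 17.1].

**Proposition 2.2**

(i) *$f$ is M$^\natural$-concave if and only if all its maximizer sets are M$^\natural$-convex.*

(ii) *It suffices to verify the exchange inequality for pairs with $\sum_{j\in N_0}|x(j)-y(j)|=4$.*

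(iii) *If $f$ is M$^\natural$-concave, then every $x\in T_\Phi$ lies in a maximizer set. Hence $f(x)=\min_p(F_f(p)+p^\top x)$.*

(iv) *If $f$ is M$^\natural$-concave, then $x\in D_f(p)$ if and only if no point $x+\chi_j-\chi_l\in T_\Phi$ $(j,l\in N_0)$ has a larger value of $f(\cdot)-p^\top(\cdot)$.*

(v) *If $D$ is M$^\natural$-convex and $S\subseteq S'\subseteq N_0$, then some $x\in D$ maximizes both $x(S)$ and $x(S')$.*

(vi) *If a polytope has integral vertices and each of its edges is parallel to some $\chi_j-\chi_l$ $(j,l\in N_0)$, then its integer points form an M$^\natural$-convex set.*

## 3 Characterization and algorithms

This section describes the algorithms and derives the three theorems from a series of lemmas. The longer proofs are deferred to Sects. 4–6.

### 3.1 Characterization by maximizer sets

**Lemma 3.1** *Let $f:T_\Phi\to\mathbb R$ be M$^\natural$-concave with $f(0)=0$, and put $\omega(b)=\tau(D_f(b))$. Then $\omega$ has finite support, its values sum to $\Phi$, and $\omega(b)=0$ unless $D_f(b)$ is $n$-dimensional. Moreover,*

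$$F_f(p)=\sum_b\omega(b)\max_{j\in N_0}\,(b(j)-p(j))\qquad(p\in\mathbb R^n).$$

*Proof of Theorem 1.2, (a)⇔(b).* Let $f$ be the assignment valuation of $\mu$. Its maximizer sets are M$^\natural$-convex by Proposition 2.2(i). Let $I_b$ be the set of best goods of $b$ at $p$. By Proposition 2.1, $\rho_{D_f(p)}(S)$ is the sum of $\mu(b)$ over the bids with $S\cap I_b\ne\emptyset$. The sum of $(-1)^{|S|+1}$ over all $S$ meeting $I_b$ is $1$ if $I_b=N_0$, and $0$ otherwise. Since $I_b=N_0$ means $b=p$, we obtain

$$\tau(D_f(p))=\mu(p)\ge0.\tag{3.1}$$

Conversely, assume (b). Then $f$ is M$^\natural$-concave, and the function $\omega$ of Lemma 3.1 is nonnegative and integral. The assignment valuation $g$ of $\omega$ satisfies $F_g=F_f$, so $g=f$ by Proposition 2.2(iii). ∎

Equation (3.1) also shows that $f$ determines $\mu$.

### 3.2 Reconstruction

Let $f$ be the assignment valuation of an unknown $\mu$. Let $\mu_k$ be the projection of $\mu$ to the first $k$ coordinates, with the supplies of coinciding points added, and let $P_k$ be its support. Thus $\mu_0$ puts $\Phi$ units on the empty vector. On bundles of the first $k$ goods, $f$ is the assignment valuation of $\mu_k$.

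Stage $k$ of the algorithm computes $\mu_k$ from $\mu_{k-1}$. We write the points of $P_k$ as $(u,c)$ with $u\in P_{k-1}$ and $c\in\mathbb R$, and find them in decreasing order of $c$. At any moment $\mu_k=\kappa+\sigma$, where $\kappa$ is the *known* part and $\sigma$ is the *hidden* part. Although $\sigma$ is unknown, we know its projection

$$r(u)=\sum_c\sigma(u,c)=\mu_{k-1}(u)-\sum_c\kappa(u,c).$$

**The test.** Let $a$ be the current level of the last coordinate. For $q\in\mathbb R^{k-1}$, form a bundle $x$ as follows.

- Each known unit receives its best good of largest index at the price $(q,a)$.
- Each of the $r(u)$ hidden units over $u$ receives the smallest $j\in\{0,\dots,k-1\}$ that maximizes $u(j)-q(j)$.

This uses no query. For an integer $t\ge0$, let $\mathrm{Test}(q,t)$ be the statement

$$x+t\chi_k\in T_\Phi\quad\text{and}\quad f(x+t\chi_k)=f(x)+ta.$$

It is evaluated with at most two queries.

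**Lemma 3.2** *If every hidden unit has last coordinate at most $a$, then $\mathrm{Test}(q,t)$ is true if and only if $\sum_{u\le q}\sigma(u,a)\ge t$.*

**The search tree.** In stage $k$ we use the following tree of subsets of $P_{k-1}$. The root is $P_{k-1}$ and the leaves are the singletons. The *index* of a node $B$ with $|B|\ge2$ is the **largest** coordinate $j$ that is not constant on $B$. If this coordinate takes the values $c_1<\dots<c_d$ on $B$, then the children of $B$ are $B_s=\{u\in B\mid u(j)=c_s\}$ for $s=1,\dots,d$. Define $q_{B,s}\in\mathbb R^{k-1}$ by

$$q_{B,s}(l)=\begin{cases}\text{the common value of }u(l)\text{ on }B&(l>j),\\ c_s&(l=j),\\ \max\{u(l)\mid u\in P_{k-1}\}&(l<j).\end{cases}$$

**Algorithm for Reconstructing an Assignment Valuation**

For $k=1,\dots,n$, carry out the following steps.

**Step 1:** Build the tree on $P_{k-1}$. Set $\kappa=0$ and $r=\mu_{k-1}$.

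**Step 2:** Let $h$ be the number of known units. If $h=\Phi$, set $\mu_k=\kappa$ and end the stage.

**Step 3:** Set $a=f((h+1)\chi_k)-f(h\chi_k)$, call Explore$(P_{k-1})$, and return to Step 2.

**Procedure Explore$(B)$**

**Leaf $B=\{u\}$:** If $\mathrm{Test}(u,r(u))$ is true, put $t=r(u)$. Otherwise, find by bisection an integer $t$ with $0\le t<r(u)$ such that $\mathrm{Test}(u,t)$ is true and $\mathrm{Test}(u,t+1)$ is false. Add $t$ to $\kappa(u,a)$ and subtract it from $r(u)$.

**Internal node $B$ with $d$ children:** While $\mathrm{Test}(q_{B,d},1)$ is true, do the following. Find by bisection an $s\in\{1,\dots,d\}$ such that $\mathrm{Test}(q_{B,s},1)$ is true and $\mathrm{Test}(q_{B,s-1},1)$ is false, the latter being regarded as false for $s=1$. Then call Explore$(B_s)$.

**Lemma 3.3** *If $f$ is an assignment valuation, the algorithm computes $\mu$. In stage $k$, Explore is called exactly once for each pair $(B,a)$ such that $(u,a)\in P_k$ for some $u\in B$. Each call at a leaf $\{u\}$ finds $t=\mu_k(u,a)>0$.*

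The tree may have depth of order $n$, so a direct count gives only $O(n^2m)$ calls. The next lemma saves a factor $n$. It is the reason for branching on the most recent coordinate first.

**Lemma 3.4** *If $f$ is an assignment valuation with $m$ bids, then Explore is called at most $3nm$ times in all stages together.*

*Proof of Theorem 1.1(1).* A call at the root is preceded by two queries in Step 3. Any other call is preceded by one true loop test and one bisection over at most $L$ children. Each call also makes one test of its own, namely the first test at a leaf or the final false loop test at an internal node. By Lemma 3.4, all this takes $O(nm\log L)$ queries.

A bisection at a leaf $\{u\}$ occurs only if $(u,a)$ is not the last point of $P_k$ to be found over $u$. This happens $|P_k|-|P_{k-1}|$ times in stage $k$, hence $m-1$ times in total. These bisections take $O(m\log\Phi)$ queries.

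Each tree is built by sorting in $O(nm\log m)$ time. The bundle $x$ of a test is computed in $O(nm)$ time. During a bisection at a leaf $x$ stays fixed, so each of those tests takes $O(n)$ time. This gives the general time bound.

Now let $n=2$. In stage 1 we always have $x=h'\chi_1$, where $h'$ is the number of known units. In stage 2 a known point $(u,c)$ has $c\ge a$, so it receives good 2 if $u-c\le q-a$, and good 1 otherwise. A hidden unit over $u$ receives good 1 if $u>q$, and good 0 otherwise. Two balanced search trees with subtree sums, keyed by $u-c$ and by $u$, therefore give $x$ in $O(\log m)$ time and are updated in the same time. ∎

### 3.3 Characterization by small subsets

The algorithm can be run on any function $f:T_\Phi\to\mathbb R$, since a bisection returns an adjacent pair with the required truth values even if the tests are not monotone. In the run *with cap $M$*, we stop and report failure as soon as one of the following happens:

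- a leaf call finds $t=0$;
- a stage makes more than $M$ leaf calls;
- the total number of calls exceeds $3nM$.

A run that does not fail outputs at most $M$ bids with total supply $\Phi$. By Lemmas 3.3 and 3.4, it does not fail on an assignment valuation with at most $M$ bids. In particular, the run with cap $\Phi$ never fails on an assignment valuation.

**Lemma 3.5** *Suppose that the run with cap $\Phi$ on an arbitrary function $f$ makes $C$ calls. Then there is a set $X\subseteq T_\Phi$ with $|X|\le12C$ such that the run has the same outcome on every assignment valuation that agrees with $f$ on $X$.*

*Proof.* Put into $X$ all points queried outside the bisections. From each bisection, put in only the points of the two tests at its final adjacent pair. Each call accounts for at most $12$ points: two for the preceding loop test or Step 3, four for the preceding bisection, two for its own test, and four for a bisection at a leaf.

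Let $g$ be an assignment valuation that agrees with $f$ on $X$. We show by induction on the steps that the two runs pass through the same states. Outside the bisections they query the same points of $X$ and get the same answers. In a bisection, the tests for $g$ are monotone in $s$ or in $t$, by Lemma 3.2. Their truth value therefore changes at exactly one adjacent pair. As $g$ agrees with $f$ on the two retained tests, this is the pair found for $f$. ∎

*Proof of Theorem 1.2, (a)⇔(c).* Clearly (a) implies (c). Suppose that $f$ is not an assignment valuation, and take $X$ from Lemma 3.5, where $C\le3n\Phi+1$.

If the run fails, then no assignment valuation agrees with $f$ on $X$. Otherwise $C\le3n\Phi$, and the run outputs an assignment valuation $g$. No assignment valuation other than $g$ can agree with $f$ on $X$. Choose $z$ with $f(z)\ne g(z)$. Then no assignment valuation agrees with $f$ on $X\cup\{z\}$. In both cases the set has at most $48n\Phi$ points. ∎

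*Proof of Theorem 1.1(2) and (3).* Part 2 follows from Lemmas 3.3–3.5.

For part 3, fix $m$ positive supplies with sum $\Phi$, and let $f_w$ be the valuation with weight matrix $w\in\mathbb R^{m\times n}$. Each value $f_w(x)$ is a maximum of finitely many linear forms in $w$. Choose $w$ with distinct rows such that all these values are linear near $w$.

If $|X|<nm$, there is a matrix $w'\ne0$ such that $f_{w+sw'}=f_w$ on $X$ for all small $s$. For small $s\ne0$ the two matrices have different sets of rows, so $f_{w+sw'}\ne f_w$ by (3.1). Finally, the points queried by a correct deterministic algorithm must distinguish $f_w$ from every other assignment valuation. ∎

### 3.4 Checking

**Lemma 3.6** *Fix $n\ge2$. Given an M$^\natural$-concave function $f$ on $T_\Phi$ and the graph of an assignment valuation $g$ on $T_\Phi$ with at most $m$ bids, one can decide whether $f=g$ in $O(m^n)$ time.*

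**Lemma 3.7** *Let $n\ge2$, $K\ge1$ and $\Phi=\binom{n+1}{2}(2K+1)$. There are an assignment valuation $g$ on $T_\Phi$ and M$^\natural$-concave functions $f_c$ on $T_\Phi$, indexed by $c\in\{0,\dots,K\}^n$, such that no $f_c$ is an assignment valuation and the sets $E_c=\{x\mid f_c(x)\ne g(x)\}$ are pairwise disjoint.*

*Proof of Theorem 1.3.* (1) Run the reconstruction with cap $m$. Answer "no" if it fails, and otherwise compare its output with $f$ by Lemma 3.6.

The capped run makes $O(m)$ calls, so it takes $O(m^2\log m+m\log\Phi)$ time. This suffices for $n\ge3$. For $n=2$, the concavity of $h\mapsto f(h\chi_k)$ ensures that $a$ never increases within a stage. The faster implementation is therefore valid and takes $O(m\log^2m+m\log\Phi)$ time.

(2) For large $m$, apply Lemma 3.7 with the largest $K$ such that $\Phi\le m$. The algorithm must accept $g$ and reject every $f_c$. On input $g$ it must therefore query a point of each $E_c$, which takes $(K+1)^n=\Omega(m^n)$ queries.

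(3) Check M$^\natural$-concavity in $O(\Phi^n)$ time by Proposition 2.2(ii), and apply part 1 with $m=\Phi$. ∎

## 4 Proof of Lemma 3.1

We view the unused supply as a distribution function of the price. This is the idea behind the Williams–Daly–Zachary theorem of discrete choice theory [13], and it is applied to assignment valuations in [11].

Let $\Gamma$ be the finite set of all differences $f(x+\chi_j)-f(x)$ with $j\in N$ and $x,x+\chi_j\in T_\Phi$. Put $\Omega=(\mathbb R\setminus\Gamma)^n$, which is a finite union of open boxes.

For $p\in\Omega$, the coordinate $x(0)$ is constant on $D_f(p)$. Indeed, if $x(0)>y(0)$ for some $x,y\in D_f(p)$, then the exchange property gives $j\in N$ with $x+\chi_j\in D_f(p)$, and so $p(j)\in\Gamma$. Denote the constant by $R(p)$. Since $D_f(p')\subseteq D_f(p)$ for $p'$ near $p$, the function $R$ is constant on each box.

If some $p(j)<\min\Gamma$, then a bundle with $x(0)>0$ is improved by adding $\chi_j$, so $R(p)=0$. If all $p(j)>\max\Gamma$, then $D_f(p)=\{0\}$, so $R(p)=\Phi$ and $F_f(p)=0$.

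Fix $b\in\mathbb R^n$ and put $D=D_f(b)$. For $S\subseteq N$ and small $\varepsilon>0$, the point $p_S=b-\varepsilon\chi_S+\varepsilon\chi_{N\setminus S}$ lies in $\Omega$. The set $D_f(p_S)$ consists of the points of $D$ that maximize

$$x(S)-x(N\setminus S)=x(S)+x(S\cup\{0\})-\Phi.$$

By Proposition 2.2(v), $R(p_S)=\rho_D(S\cup\{0\})-\rho_D(S)$. Hence

$$\omega(b)=\sum_{S\subseteq N}(-1)^{|S|}R(p_S).\tag{4.1}$$

If $b(j)\notin\Gamma$ for some $j$, the terms of (4.1) cancel in pairs. Thus $\omega$ is supported on $\Gamma^n$. If $D$ is not $n$-dimensional, take $v\ne0$ orthogonal to its affine hull. Then $D_f(b+sv)=D$ for all small $s$, and some of the points $b+sv$ lie outside $\Gamma^n$. So $\omega(b)=0$ in this case too.

Write $b<p$ for strict inequality in every coordinate of $N$. Summing (4.1) over the points $b\in\Gamma^n$ with $b<p$ telescopes in each coordinate. As $R$ vanishes on the boxes that are unbounded below, we get

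$$R(p)=\sum_{b<p}\omega(b)\qquad(p\in\Omega).$$

Taking $p$ large shows that the values of $\omega$ sum to $\Phi$.

Finally, let $p$ be arbitrary. The piecewise linear function $s\mapsto F_f(p+s\chi_N)$ vanishes for large $s$, and has slope $R(p+s\chi_N)-\Phi$ for all but finitely many $s$. Therefore

$$F_f(p)=\int_0^\infty\sum_{b\,\not<\,p+s\chi_N}\omega(b)\,ds=\sum_b\omega(b)\max_{j\in N_0}\,(b(j)-p(j)).\qquad∎$$

## 5 Proofs of Lemmas 3.2, 3.3 and 3.4

*Proof of Lemma 3.2.* We work with the first $k$ goods and the price $p=(q,a)$. For a hidden unit $(u,c)$ we have $c-a\le0$, so good $k$ is no better than good $0$. Hence every unit receives a best good, and $x\in D_f(p)$ by Proposition 2.1. It follows that $\mathrm{Test}(q,t)$ is true if and only if $x+t\chi_k\in D_f(p)$.

Put $t^*=\sum_{u\le q}\sigma(u,a)$. Good $k$ is best for a hidden unit $(u,c)$ if and only if $c=a$ and $u\le q$. There are $t^*$ such units, and all of them received good $0$. Giving good $k$ to $t\le t^*$ of them shows that $x+t\chi_k\in D_f(p)$.

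On the other hand, every known unit for which good $k$ is best has already received it. So no member of $D_f(p)$ contains more than $x(k)+t^*$ units of good $k$. ∎

The remaining two proofs use the following property of the tree, which holds by induction from the root.

(∗) *A node with index $j$ is a whole equivalence class of $P_{k-1}$ under agreement in the coordinates $j+1,\dots,k-1$.*

*Proof of Lemma 3.3.* Say that $u$ *precedes* $v$ if $u$ is smaller in the last coordinate in which they differ. This is the left-to-right order of the leaves. We say that $u$ precedes a node if it precedes all its members.

Let $B$ be a node with index $j$. Every point of $B_1\cup\dots\cup B_s$ is at most $q_{B,s}$. Conversely, let $u\in P_{k-1}$ satisfy $u\le q_{B,s}$. If $u$ differs from $q_{B,s}$ in a coordinate greater than $j$, then $u$ precedes $B$. Otherwise $u\in B_1\cup\dots\cup B_s$, by (∗). Similarly, if $v\le u$, then $v$ equals or precedes $u$.

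Suppose that $a$ is at least the last coordinate of every hidden unit, and call $u$ *active* if $\sigma(u,a)>0$.

**Claim.** *Suppose that Explore$(B)$ is called when $B$ contains an active point and no active point precedes $B$. Then it moves exactly the hidden units $(u,a)$ with $u\in B$ to the known part. It visits once each descendant of $B$ that contains an active point, and no other descendant.*

We use induction on $|B|$. For a leaf $\{u\}$, the only active point $v\le u$ is $u$ itself. By Lemma 3.2 the procedure finds $t=\sigma(u,a)$.

For an internal node, Lemma 3.2 and the observation above show that $\mathrm{Test}(q_{B,s},1)$ is true if and only if $B_1\cup\dots\cup B_s$ contains an active point. So the loop continues as long as $B$ contains an active point, and the bisection selects the first child that contains one. This child satisfies the hypothesis of the claim, and contains no active point after its call. This proves the claim.

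Now suppose that, at Step 3, the known part consists of all units whose last coordinate is among the levels treated so far, and that these are the highest levels. This holds at the start of a stage. Then $a$ is the $(h+1)$st largest $k$th coordinate among all units, which is the largest hidden one. The claim applies to the root, so the whole level $a$ becomes known and the supposition is maintained. The lemma follows by induction on the levels and the stages. ∎

*Proof of Lemma 3.4.* For a node $B$ of stage $k$, let $\lambda_k(B)$ be the number of values $a$ such that $(u,a)\in P_k$ for some $u\in B$. By Lemma 3.3, the number of calls is $\sum_k\sum_B\lambda_k(B)$.

In stage $k$ the leaves contribute $|P_k|\le m$, and there are at most $m-1$ internal nodes. It therefore suffices to prove

$$\sum_{k}\ \sum_{B\text{ internal in stage }k}(\lambda_k(B)-1)\le(n-1)(m-1).\tag{5.1}$$

For $1\le j\le k\le n$, let $\nu(j,k)$ be the number of distinct vectors $(b(j+1),\dots,b(k))$ as $b$ ranges over the bids. In particular, $\nu(j,j)=1$.

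Fix $j<k$. By (∗), the nodes of stage $k$ with index $j$ correspond to distinct classes among the $\nu(j,k-1)$ classes of bids that agree in the coordinates $j+1,\dots,k-1$. Taking coordinate $k$ into account splits the class of $B$ into $\lambda_k(B)$ classes. Every other class yields at least one class. Hence

$$\sum_{B\text{ of index }j\text{ in stage }k}(\lambda_k(B)-1)\le\nu(j,k)-\nu(j,k-1).$$

For fixed $j$, the sum of the right-hand side over $k=j+1,\dots,n$ is $\nu(j,n)-1\le m-1$. Summing over $j=1,\dots,n-1$ gives (5.1). ∎

## 6 Proofs of Lemmas 3.6 and 3.7

*Proof of Lemma 3.6.* Consider the $O(m)$ hyperplanes

$$p(j)-p(l)=b(j)-b(l)\qquad(b\text{ a bid of }g,\ \ 0\le j<l\le n).$$

For fixed $n\ge2$, the incidence graph of the faces of this arrangement, with a point in each face, can be computed in $O(m^n)$ time [5, 6]. In an open chamber $C$, every bid has a unique best good. So $D_g(p)$ is a single point $x_C$ for $p\in C$, and $F_g$ is affine on the closure of $C$.

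We compute all $x_C$ and $g(x_C)$ by traversing adjacent chambers. Crossing a facet can change the best good only for the bids that define its hyperplane, and each of these is updated in constant time. A bid defines $O(1)$ hyperplanes, each carrying $O(m^{n-1})$ facets. The traversal thus takes $O(m^n)$ time.

We then check two conditions:

(A) $f(x_C)=g(x_C)$ for every chamber $C$.

(B) $x_C\in D_f(p)$ for every vertex $p$ of the arrangement and one chamber $C$ incident to $p$.

By Proposition 2.2(iv), this takes $O(m^n)$ time. Both conditions hold if $f=g$.

Conversely, (A) gives $F_f\ge F_g$ on every chamber, and hence everywhere by continuity. Conditions (A) and (B) together give $F_f=F_g$ at every vertex. On a closed chamber, $F_f-F_g$ is convex, and it is bounded by $\max|f-g|$ in absolute value. It is therefore nonincreasing along every ray in the chamber. The chamber is a pointed polyhedron, since the normals of the hyperplanes span $\mathbb R^n$, so the maximum of $F_f-F_g$ on it is attained at a vertex. Thus $F_f=F_g$, and $f=g$ by Proposition 2.2(iii). ∎

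*Proof of Lemma 3.7.* For $0\le j<l\le n$ and each integer $s$ with $|s|\le K$, take the vector indexed by $N_0$ with entry $s$ at $j$, entry $0$ at $l$, and entry $-K-1$ elsewhere. Subtract its $0$th entry from all entries, and use the result as a bid of supply one. Let $g$ be the assignment valuation of these $\Phi$ units.

On $\mathbb R^n$ we use the norm $\|v\|=\max_{j\in N_0}v(j)-\min_{j\in N_0}v(j)$, where $v(0)=0$.

Fix $c\in\{0,\dots,K\}^n$. At the price $c$, the best goods of the bid with parameters $(j,l,s)$ lie in $\{j,l\}$. Both are best exactly when $s=c(j)-c(l)$, which happens for one $s$ per pair $(j,l)$. By integrality, a good that is not best falls short by at least one. Hence, for $\|v\|<1$,

$$F_g(c+v)=A(v)+Z(v),\qquad Z(v)=\frac12\sum_{0\le j<l\le n}|v(j)-v(l)|,$$

where $A$ is affine. Define

$$F_c(p)=F_g(p)+\max\{0,\tfrac12-\|p-c\|\}.$$

We first show that $F_c$ is convex. If $v_{[0]}\le\dots\le v_{[n]}$ are the sorted entries of $v$, then $Z(v)=\sum_{i=0}^n(i-n/2)v_{[i]}$. Subtracting $\|v\|$ raises the first coefficient by one and lowers the last by one. As $n\ge2$, the coefficients remain nondecreasing, so $Z(v)-\|v\|$ is convex by the rearrangement inequality. For $\|v\|<1$,

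$$F_c(c+v)=A(v)+\max\{Z(v),\ Z(v)-\|v\|+\tfrac12\}$$

is therefore convex. For $\|v\|>1/2$ we have $F_c(c+v)=F_g(c+v)$. Thus $F_c$ is locally convex everywhere, and hence convex.

Put $\bar f_c(x)=\inf_p(F_c(p)+p^\top x)$. Since $0\le F_c-F_g\le1/2$, this function is finite exactly on the convex hull of $T_\Phi$. By convex conjugacy, the maximum of $\bar f_c(x)-p^\top x$ is $F_c(p)$, and it is attained exactly on the polytope $-\partial F_c(p)$.

The function $F_c$ is piecewise affine with integral gradients, and its pieces are separated by hyperplanes of the form $p(j)-p(l)=\text{const}$. So $-\partial F_c(p)$ has integral vertices and edges parallel to vectors $\chi_j-\chi_l$. Let $f_c$ be the restriction of $\bar f_c$ to $T_\Phi$. Then $F_{f_c}=F_c$, and $f_c$ is M$^\natural$-concave by Proposition 2.2(i) and (vi).

Next, $F_c\ge F_g$ gives $f_c\ge g$. If $x\in D_g(p)$ for some $p$ with $\|p-c\|\ge1/2$, then

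$$f_c(x)\le F_c(p)+p^\top x=F_g(p)+p^\top x=g(x).$$

So for $x\in E_c$, the nonempty set $\{p\mid x\in D_g(p)\}$ lies in the open ball of radius $1/2$ about $c$. These balls are disjoint for different $c$, and hence so are the sets $E_c$.

Finally, a point $h\chi_j$ remains a maximizer when the price of any other good is raised. It therefore does not belong to $E_c$, and $f_c$ is integral on the coordinate axes. If $f_c$ were an assignment valuation, each of its weights would be a difference $f_c((h+1)\chi_j)-f_c(h\chi_j)$, and so an integer. Then $F_{f_c}(c)$ would be an integer, whereas it equals $F_g(c)+1/2$ and $F_g(c)$ is an integer. ∎
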